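# An Exponential Lower Bound on the Worst-Case Convergence Time for Quantized Consensus with Biased Random Swaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shang, Cuff, Hui and Kulkarni showed that quantized consensus with a fixed range of initial values converges in $O(N^3\log N)$ expected clock ticks on every connected graph with $N$ nodes. In the algorithm they study, two communicating nodes whose values differ by one always swap them. We determine how far this requirement can be relaxed. Suppose the swap occurs with probability $a$ when the calling node holds the larger value, and with probability $b$ when it holds the smaller one. For fixed $(a,b)\ne(0,0)$ and a fixed range of at least 2, the worst-case expected time is $N^{3+o(1)}$ if $a=b$, is $N^{4+o(1)}$ if $ab=0$, and is $e^{\Theta(N)}$ in every other case. The exponential lower bound holds on trees of maximum degree four.

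For $a,b\ge1/4$, the $O(N^3\log N)$ bound survives when $|a-b|=O(1/N)$, and a polynomial bound survives exactly when $|a-b|=O(\log N/N)$. The same thresholds hold for binary voting with abstentions, when strong and weak nodes have clock rates $a,b\in[1/4,1]$.

## I. Introduction

In quantized consensus [2], the nodes of a network hold integers and average them through random pairwise calls. The binary voting algorithm of [3] finds a majority in a similar way. Zhu and Martínez [4] gave an $O(N^5)$ bound for quantized consensus using a *natural* random walk, in which a value moves when its holder makes a call. Shang, Cuff, Hui and Kulkarni [1] observed that a value also moves when its holder is called. The active and passive moves add up to a symmetric walk, and this gives $O(N^3\log N)$ for binary voting and for quantized consensus with fixed range. Later or complementary bounds cover Metropolis rates and time-varying graphs [5], and the dependence of binary voting on the spectrum [6], [7]. All three again use symmetric walks.

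Since the line already has hitting time of order $N^3$ [1], there is little room in the exponent. We ask instead whether the result can be extended to a wider class of algorithms. Two properties are singled out in [1]: a call conserves the sum, and it does not increase the difference of the two values. Remark 2 there adds that variants, such as replacing both values by their mean, can be analyzed similarly. However, when the sum is odd, one node must receive the extra unit. In the load balancing literature this is decided by a fair coin [8] or, on the complete graph, by the order of the two nodes [9].

In this paper we show that this choice determines the worst-case convergence time. For fixed range, if the caller always rounds up, or always rounds down, the time is $N^{4+o(1)}$. If it chooses with a fair coin, the time is $N^{3+o(1)}$. If it chooses with any other fixed coin, the time is exponential. The theorems of [1] are not contradicted, but they do not extend to this class.

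The closest earlier work we know concerns a different process. In the neutral case of the mixed Moran process of Brewster, Huang, Mitzenmacher and Nowak [10], ancestral lines follow the walk studied here. Those authors prove polynomial absorption times for the even mixture and for graphs with two distinct degrees. Large differences between pushing and pulling are also known in discordant voting [11]. Our construction is a ratchet of the kind behind Parrondo's paradox [12], where mixing two dynamics without drift creates a drift.

We make the following contributions.

- We classify all fixed swap probabilities $(a,b)$, for fixed range. The bounds match up to logarithmic factors in the two polynomial cases, and up to the constant in the exponent otherwise. The cases with $a\neq b$ are the new ones.
- We find how much bias the analysis of [1] tolerates. The main tool is a meeting time bound that allows adaptive perturbations of the rates.
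- For $a+b\ge1$ and fixed range, we determine the convergence time on every tree up to a polynomial factor. For fixed positive $a\ne b$, the time is superpolynomial on almost all labeled trees.

Section II defines the algorithms. Section III states and proves the bounds. Section IV treats particular topologies, and Section V concludes.

## II. Problem Statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge3$ nodes, and let $d_i$ be the degree of node $i$. Every node has a Poisson clock. At each tick of its clock the node, called the *caller*, contacts a uniformly random neighbor. As in [1], convergence time is the total number of ticks.

### A. Binary Voting Consensus

Each node holds an opinion, which is positive or negative, and strong or weak. Voters start with strong opinions. As in [1], a node may abstain, and it then starts with a weak opinion. We assume that the voters have a strict majority.

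In a call, the two opinions change places. If they are strong and opposite, both become weak. If exactly one is strong, the weak one takes its sign.

We let a clock have rate $a$ while its node holds a strong opinion, and rate $b$ otherwise. The model of [1] is $a=b=1$.

**Definition 1.** Binary voting has converged when all opinions have the same sign. We write $T_N^{\rm vote}$ for the largest expected convergence time over all $N$-node graphs and initial states.

### B. Quantized Consensus

Here all clocks have rate 1, and node $i$ holds an integer $Q_i$. Let $a,b\in[0,1]$, not both zero. A call has the following effect.

1. If the two values differ by at least 2, a *non-trivial exchange* replaces them by two integers with the same sum, both strictly between the old values. Any such rule is allowed.
2. If they differ by 1, they are swapped with probability $a$ if the caller holds the larger value, and with probability $b$ otherwise.
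3. Equal values are left unchanged.

**Definition 2.** Quantized consensus has converged when the *range* $\max_iQ_i-\min_iQ_i$ is at most 1. Given $K\ge2$, we write $T(\mathcal G)$ for the largest expected convergence time over initial vectors of range at most $K$. We write $T_N$ for the maximum of $T(\mathcal G)$ over $N$-node graphs.

*Remark 1:* All these algorithms have the two properties required in [1], which treats $a=b=1$. Averaging in which the caller rounds up with probability $p$ has $(a,b)=(1-p,p)$.

*Remark 2:* Negating all values interchanges $a$ and $b$. In proofs about quantized consensus we therefore assume $a\ge b$.

## III. Convergence Time Analysis

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Put
$$\kappa=\frac{ab\,|a-b|}{(a+b)^3}.$$
We prove four theorems.

**Theorem 1.** *Fix $K\ge2$ and $(a,b)\ne(0,0)$.*

1. *If $a=b$, then $T_N=\Omega(N^3)$ and $T_N=O(N^3\log N)$.*
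2. *If $ab=0$, then $T_N=\Omega(N^4)$ and $T_N=O(N^4\log^2N)$.*
3. *Otherwise $T_N=e^{\Theta(N)}$, and the lower bound holds on trees of maximum degree four.*

**Theorem 2.** *For all $a,b\in[1/4,1]$, possibly depending on $N$,*
$$cN^3e^{c|a-b|N}\le T_N\le CKN^3\log N\;e^{40|a-b|N}.$$
*The same bounds, without the factor $K$, hold for $T^{\rm vote}_N$.*

The next theorem uses the *imbalance* $\Pi$ of Definition 3 below. On a tree it is an explicit product along a path.

**Theorem 3.** *Let $a+b\ge1$. On every reversible network, and in particular on every tree,*
$$\frac{\Pi}{2N}\le T(\mathcal G)\le CKN^6\,\Pi .$$
*For fixed $K$, the maximum of $\log T(\mathcal G)$ over $N$-node trees is $\Theta(\log N+\kappa N)$, uniformly over such $a,b$.*

The slowdown is not confined to the last unit of the range.

**Theorem 4.** *For $2\le K<N$, there are an $N$-node tree of maximum degree at most four and an initial vector of range $K$ for which the expected number of ticks until the first non-trivial exchange is at least $cN^{-2}e^{c\kappa N/K}$.*

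For example, with fixed $\kappa>0$, a range of order $N/\log^2N$ can persist for superpolynomial expected time.

The proofs use continuous time. By optional stopping, expected times are converted to ticks by a factor $N$ in quantized consensus, and by a factor between $N\min(a,b)$ and $N\max(a,b)$ in binary voting. In lower bounds we may assume that $N$ is large, by decreasing $c$.

### A. Definition and Notation

For an edge $ij$, define
$$w_{ij}=\frac1{d_i}+\frac1{d_j},\qquad q_{ij}=\frac a{d_i}+\frac b{d_j}.$$
In quantized consensus the edge is activated at rate $w_{ij}$. If $Q_i=Q_j+1$, a unit moves from $i$ to $j$ at rate $q_{ij}\le w_{ij}$. We have $\sum_{ij\in\mathcal E}w_{ij}=N$ and $w_i:=\sum_jw_{ij}\ge1$.

No node is adjacent to more than three nodes of a shortest path $P$. Hence, as used in [1],
$$\sum_{i\in P}d_i\le3N.\tag{1}$$

**Definition 3 (Imbalance).** The network is *reversible* for $(a,b)$ if there are weights $\pi_i>0$ such that, on every edge,
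$$\frac{\pi_j}{\pi_i}=\frac{q_{ij}}{q_{ji}}=\frac{ad_j+bd_i}{ad_i+bd_j}.\tag{2}$$
Its *imbalance* is $\Pi=\max_i\pi_i/\min_i\pi_i$.

Every tree is reversible. When $b=0$, every graph is reversible, with $\pi_i=d_i$. The ratio (2) is at most $\max(d_i/d_j,d_j/d_i)\le N$.

Consider a finite continuous-time chain that is reversible for a measure $\mu$ and is killed at rate $k(\xi)$ in state $\xi$. Let $\mathcal L$ be its generator, including the killing. Its *Dirichlet form* is
$$\mathcal D(f)=-\langle f,\mathcal Lf\rangle_\mu=\frac12\sum_{\xi\ne\xi'}\mu(\xi)\mathcal L(\xi,\xi')\big(f(\xi)-f(\xi')\big)^2+\sum_\xi\mu(\xi)k(\xi)f(\xi)^2 .$$
All our lower bounds come from the following standard fact.

**Lemma 1.** *For every $f\ne0$, some initial state has expected lifetime at least $\|f\|_\mu^2/\mathcal D(f)$.*

*Proof.* We may assume that all expected lifetimes are finite. They are then the row sums of the nonnegative matrix $(-\mathcal L)^{-1}$. The largest row sum is at least the largest eigenvalue, which equals $\max_f\|f\|_\mu^2/\mathcal D(f)$. ∎

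### B. Meeting Time on Weighted Graphs

Start quantized consensus with value 2 at a node $x$, value 0 at a node $y$, and value 1 elsewhere. The surplus jumps from $i$ to $j$ at rate $q_{ij}$, and the deficit does so at rate $q_{ji}$. Convergence occurs when they *meet*, that is, when an edge joining them is activated. On a reversible network, the pair $(x,y)$ killed at this moment is reversible for $\mu(x,y)=\pi_x/\pi_y$.

Let $\varphi,\psi$ be functions on $\mathcal V$ whose supports are at distance at least 2. Put
$$\lambda_+(\varphi)=\frac{\sum_{ij\in\mathcal E}\pi_iq_{ij}(\varphi_i-\varphi_j)^2}{\sum_i\pi_i\varphi_i^2},\qquad \lambda_-(\psi)=\frac{\sum_{ij\in\mathcal E}\pi_j^{-1}q_{ij}(\psi_i-\psi_j)^2}{\sum_i\pi_i^{-1}\psi_i^2}.$$
For $f(x,y)=\varphi_x\psi_y$, the killing term vanishes and the norm factorizes. Lemma 1 gives
$$T(\mathcal G)\ge\frac N{\lambda_+(\varphi)+\lambda_-(\psi)}.\tag{3}$$

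We now construct the slow tree $\mathcal C_N$. Let $n=\lfloor(N-3)/6\rfloor$ and $L=3n$. Take a path $v_0,\dots,v_L$, called the *spine*, and attach leaves so that its degrees are
$$2,3,4,\;2,3,4,\;\dots,\;2,3,4,\;2 .$$
This uses $6n+3$ nodes. Use the remaining nodes, at most five, to lengthen the pendant edge at $v_0$ into a path. Let $\sigma(i)$ be the index of the spine node nearest to $i$.

By (2), over each period of the spine $\pi$ is multiplied by
$$\rho=\frac{3a+2b}{2a+3b}\cdot\frac{4a+3b}{3a+4b}\cdot\frac{a+2b}{2a+b}=1+\frac{ab(a-b)}{12a^3+40a^2b+41ab^2+12b^3}.\tag{4}$$
Thus $\rho=1$ exactly when $a=b$ or $ab=0$. In all other cases, the surplus and the deficit drift to opposite ends of the tree.

The last denominator in (4) lies between $12(a+b)^3$ and $14(a+b)^3$. For $a\ge b$, the number $\gamma=\frac13\ln\rho$ therefore satisfies $\kappa/45\le\gamma\le\kappa/36$. Normalize $\pi_{v_0}=1$. Every node is within distance 6 of some $v_{3k}$, and an edge changes $\pi$ by a factor of at most 4. Hence
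$$c\,e^{\gamma\sigma(i)}\le\pi_i\le C\,e^{\gamma\sigma(i)}.\tag{5}$$

**Lemma 2.** *For all $(a,b)\ne(0,0)$, we have $T(\mathcal C_N)\ge cN^3e^{c\kappa N}$.*

*Proof.* Let $h$ equal 0 on $(-\infty,0.6]$, equal 1 on $[0.7,\infty)$, and be linear in between. Take $\varphi_i=h(\sigma(i)/L)$ and $\psi_i=h(1-\sigma(i)/L)$.

The function $\varphi$ changes only across spine edges with indices at most $0.7L+1$, and by at most $10/L$ across each. It equals 1 on the spine nodes with index at least $0.9L$. By (5), and by the mirror image of this argument for $\psi$,
$$\lambda_+(\varphi)\le\frac{CL^{-1}e^{0.7\gamma L}}{Le^{0.9\gamma L}},\qquad\lambda_-(\psi)\le\frac{CL^{-1}e^{-0.3\gamma L}}{Le^{-0.1\gamma L}}.\tag{6}$$
Both bounds equal $CL^{-2}e^{-\gamma L/5}$. Now apply (3). ∎

When $b=0$, the surplus performs the natural walk and favors high degrees, while the deficit favors low degrees. We build a separate trap for each.

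**Lemma 3.** *If $b=0$, then $T_N\ge cN^4$.*

*Proof.* Let $n=\lfloor(N-2)/4\rfloor$. Take a clique on $n$ nodes, one of which is $z_0$, and a path $z_0,z_1,\dots,z_n,u,v$. Attach the remaining nodes as leaves to $u$ and $v$, at least $n$ to each. Take $\pi_i=d_i$, so that $\pi_iq_{ij}=a$ and $\pi_j^{-1}q_{ij}=a/(d_id_j)$.

Let $\varphi$ be 1 on the clique, $1-k/n$ at $z_k$, and 0 elsewhere. Let $\psi$ be the indicator of $v$ and its leaves. Then
$$\lambda_+(\varphi)\le\frac{a/n}{n(n-1)},\qquad\lambda_-(\psi)\le\frac{a/n^2}{n},$$
and (3) gives the claim. ∎

For an upper bound on arbitrary graphs we cannot use the hidden vertex potential of [1], which needs reversibility. We use the square of a Green's function instead.

**Lemma 4.** *Let $\beta>0$ and $\delta\ge0$. Two walkers occupy distinct nodes. At each time, depending arbitrarily on the past, every edge $ij$ incident to a walker is in one of two states:*

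- *open: the walker crosses it at a rate in $[\beta w_{ij},(1+\delta)\beta w_{ij}]$;*
- *closed: it stops the process at a rate of at least $\beta w_{ij}$.*

*An edge joining the walkers is always closed, and no two edges act simultaneously. Then the expected time until the process stops is at most*
$$H=\beta^{-1}N^2e^{10(1+\delta N)}.$$

*Proof.* Let $s=\max(\delta,1/N)^2$. Let $g$ be the inverse of the matrix with diagonal entries $(1+s)w_i$ and entries $-w_{ij}$ on edges. It is symmetric, and its Neumann series shows that all its entries are positive. For fixed $y$, the function $u=g(\cdot,y)$ satisfies
$$\sum_jw_{ij}(u_j-u_i)=sw_iu_i-\mathbf 1\{i=y\}.\tag{7}$$

We first bound the oscillation of $g$, by a discrete form of Moser's logarithmic estimate [13]. Divide (7) by $u_i$ and sum over $i$. Since $e^t+e^{-t}-2\ge t^2$,
$$\sum_{ij\in\mathcal E}w_{ij}(\ln u_i-\ln u_j)^2\le\sum_{ij\in\mathcal E}w_{ij}\Big(\frac{u_i}{u_j}+\frac{u_j}{u_i}-2\Big)\le2sN.$$
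By (1), the sum of $1/w_{ij}$ along a shortest path is at most $3N$. Cauchy–Schwarz now shows that any two values of $\ln u$ differ by at most $\sqrt{6s}\,N$. Put $\Psi(x,y)=g(x,y)^2$. Changing one argument at a time, we get
$$\Psi_{\max}/\Psi_{\min}\le e^{4\sqrt{6s}\,N}\le e^{10(1+\delta N)}.\tag{8}$$

Next let $x\ne y$, and write $g=g(x,y)$ and $\Delta_j=g(j,y)-g$. For any rates $r_j\in[\beta w_{xj},(1+\delta)\beta w_{xj}]$, equation (7) gives
$$\begin{aligned}\sum_jr_j\big(\Psi(j,y)-\Psi(x,y)\big)&=\sum_jr_j(2g\Delta_j+\Delta_j^2)\\&\ge\beta\sum_jw_{xj}\big(2g\Delta_j+\Delta_j^2-2\delta g|\Delta_j|\big)\\&\ge\beta w_x(2s-\delta^2)g^2\;\ge\;\beta s\Psi_{\min}.\end{aligned}\tag{9}$$
The same inequality holds in the second argument.

Let $U_t$ be the value of $\Psi$ at the positions of the walkers before the process stops, and $2\Psi_{\max}$ afterwards. A closed edge $ij$ contributes at least $\beta w_{ij}(2\Psi_{\max}-\Psi(x,y))$ to the drift of $U_t$. This is at least the contribution that a jump across it at rate $\beta w_{ij}$ would make in (9). For the edge $xy$, it is at least the contribution of both jumps together, which is $\beta w_{xy}\big(\Psi(x,x)+\Psi(y,y)-2\Psi(x,y)\big)$.

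So $U_t$ has drift at least $2\beta s\Psi_{\min}$ until the process stops. As $0\le U_t\le2\Psi_{\max}$, the expected stopping time is at most $\Psi_{\max}/(\beta s\Psi_{\min})$. By (8), this is at most $H$. ∎

The next step is the union bound of [1].

**Corollary 1.** *If at most $N^2$ pairs of walkers each satisfy the hypotheses of Lemma 4, then all pairs stop within expected time $CH\log N$.*

*Proof.* Lemma 4 holds conditionally on any past. By Markov's inequality, a given pair survives for time $2kH$ with probability at most $2^{-k}$. The expected time is therefore at most $2H\sum_{k\ge0}\min(1,N^22^{-k})$. ∎

### C. Bounds on Binary Consensus

*Proof of Theorem 2 for binary voting.* Put $\beta=\min(a,b)$ and $\delta=|a-b|/\beta\le4|a-b|$. Every edge $ij$ is activated at a rate in $[\beta w_{ij},(1+\delta)\beta w_{ij}]$. Regard the opinions as labeled walkers, and stop a pair when it meets.

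Once every pair has met, all remaining strong opinions have the majority sign, and at least one remains. Once every pair has met again after that, all weak opinions have this sign too. Two applications of Corollary 1 give the upper bound.

For the lower bound, build a tree like $\mathcal C_N$ on a spine $v_{-L},\dots,v_L$, where $L=3\lfloor(N-3)/12\rfloor$. Going outwards from $v_0$ in either direction, repeat the degrees $2,3,4$ if $a\ge b$, and $2,4,3$ if $a<b$. The leftover nodes, at most eleven, lengthen the pendant edge at $v_L$. Then (5) holds with $|\sigma(i)|$ in place of $\sigma(i)$, for some $\gamma\ge\kappa/45\ge c|a-b|$.

Let two nodes vote positive and one vote negative, and let the others abstain. There is no convergence until opposite strong opinions meet. Until then, each strong opinion moves to weak neighbors at the rates $q_{ij}$. So the positions $(\{x,x'\},y)$ form a killed chain that is reversible for $\pi_x\pi_{x'}\pi_y$.

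Take $f=\varphi_x\varphi_{x'}\psi_y$, where $\varphi_i=h(\sigma(i)/L)$ and $\psi_i=h(-\sigma(i)/L)$. Every term $\pi_x\varphi_x^2$ is at most $Ce^{\gamma L}$, and at least two of them exceed $ce^{\gamma L}$. Hence
$$\sum_{x\ne x'}\pi_x\varphi_x^2\,\pi_{x'}\varphi_{x'}^2\ge c\Big(\sum_x\pi_x\varphi_x^2\Big)^2 .$$
The killing term of $\mathcal D(f)$ vanishes, and dropping the constraint $x\ne x'$ only adds nonnegative terms to $\mathcal D(f)$. As in (6), we obtain
$$\mathcal D(f)/\|f\|^2\le C\big(\lambda_+(\varphi)+\lambda_+(\psi)\big)\le CL^{-2}e^{-\gamma L/5}.$$
Lemma 1 completes the proof. ∎

### D. Bounds on Quantized Consensus

As in [5], we bound the length of a *phase*, the time needed for the range to decrease. There are fewer than $K$ phases. Let $M$ and $m\le M-2$ be the extreme values at the start of a phase, and put
$$A_t=\{i:Q_i(t)=M\},\qquad B_t=\{i:Q_i(t)=m\}.$$
Neither set ever gains in size. The phase ends when one of them becomes empty.

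**Lemma 5.** *If $a\ge b>0$, then $T_N\le CKb^{-1}N^3\log N\,e^{10(a/b-1)N}$.*

*Proof.* Put a token on each node of $A_0\cup B_0$. A token follows its value in a swap, and is removed in a non-trivial exchange. When two nodes with equal values communicate, let them exchange tokens with probability $b$.

Consider one token from $A_0$ and one from $B_0$, and stop the pair when either is removed. Call an edge closed if its values differ by at least 2. The pair satisfies Lemma 4 with $\beta=b$ and $\delta=a/b-1$. When all such pairs have stopped, the phase has ended. Apply Corollary 1 to each phase. ∎

This argument fails when $b=0$, and it ignores the imbalance of a particular tree. For these cases we follow the sets $A_t,B_t$ as a whole. We need a moving particle inequality. Quastel [14, Lemmas 5.1 and 5.2] proved inequalities of this type for bounded site weights. The version below allows arbitrary weights.

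Let $\mathcal U$ be a finite set with weights $0<\theta_u\le\theta^*$, and put $\theta(S)=\prod_{u\in S}\theta_u$. Write $S+u$ for $S\cup\{u\}$. For a real function $f$ on the subsets of $\mathcal U$, define
$$D_{uv}=\sum_{S\not\ni u,v}\theta(S)\big(f(S+u)-f(S+v)\big)^2,\qquad F_u=\sum_{S\not\ni u}\theta(S)f(S+u)^2 .$$

**Lemma 6.** *For distinct $u_0,\dots,u_\ell\in\mathcal U$,*
$$\sqrt{\theta_{u_0}F_{u_0}/\theta^*}\le\sum_{k<\ell}\sqrt{D_{u_ku_{k+1}}}+\sqrt{F_{u_\ell}} .$$

*Proof.* We first show that, for distinct $u,z,v$,
$$\theta_z\le\min(\theta_u,\theta_v)\quad\Longrightarrow\quad\sqrt{D_{uv}}\le\sqrt{D_{uz}}+\sqrt{D_{zv}}.\tag{10}$$
Take $S\not\ni u,v$. If $z\notin S$, write $f(S+u)-f(S+v)$ as
$$[f(S+u)-f(S+z)]+[f(S+z)-f(S+v)].$$
If $S=S'+z$ with $z\notin S'$, write it as
$$[f(S'+v+u)-f(S'+v+z)]+[f(S'+u+z)-f(S'+u+v)].$$
In both cases the first bracket occurs in $D_{uz}$ and the second occurs in $D_{zv}$, each with weight at least $\theta(S)$. No term is used twice. Minkowski's inequality gives (10).

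Next, we have
$$F_u=\sum_{S\not\ni u,v}\theta(S)\big[f(S+u)^2+\theta_vf(S+u+v)^2\big],$$
and the same formula holds with $u$ and $v$ interchanged. Minkowski's inequality gives
$$\sqrt{F_u}\le\sqrt{D_{uv}}+\sqrt{\max(1,\theta_v/\theta_u)\,F_v}.\tag{11}$$

Repeatedly delete from the sequence an interior element whose weight is at most that of both its neighbors. By (10), this does not increase the right side of the claimed inequality. When no deletion is possible, the weights first increase and then decrease, where either part may be empty. Iterate (11) along the remaining sequence. The factors $\max(1,\theta_v/\theta_u)$ telescope, and their product is at most $\theta^*/\theta_{u_0}$. ∎

On a reversible network, now normalize $\min_i\pi_i=1$. Let $R$ be the largest value, over all shortest paths $P$, of the two resistances
$$\sum_{ij\in P}\frac{\Pi}{\pi_iq_{ij}}\qquad\text{and}\qquad\sum_{ij\in P}\frac{\pi_j}{q_{ij}} .$$
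Since $q_{ij}\le2$, we have $R\ge1/2$.

**Lemma 7.** *On a reversible network, $T(\mathcal G)\le CKN^2R\,\log N\,\log(N\Pi R)$.*

*Proof.* Define a comparison chain on pairs $\xi=(A,B)$ of disjoint nonempty sets. For an edge $ij$ with $j\notin A\cup B$, a particle at $i\in A$ jumps to $j$ at rate $q_{ij}$, and a particle at $i\in B$ jumps to $j$ at rate $q_{ji}$. Each edge $ij$ between $A$ and $B$ kills the chain at rate $w_{ij}$.

This chain preserves $n(\xi)=|A|+|B|$. It is reversible for $\mu(A,B)=\pi(A)/\pi(B)$, where $\pi(S)=\prod_{i\in S}\pi_i$. Let $\mathcal L$ and $\mathcal D$ be its generator and Dirichlet form.

*Step 1: the decay rate is proportional to the number of particles.* We claim that
$$\sum_\xi\mu(\xi)n(\xi)f(\xi)^2\le2NR\,\mathcal D(f).\tag{12}$$
Fix $B$, and use the notation of Lemma 6 for $f(\cdot,B)$, with $\mathcal U=\mathcal V\setminus B$, $\theta=\pi$ and $\theta^*=\Pi$. The terms of $\mathcal D(f)$ with this $B$ that come from jumps of $A$ and from killing add up to $\mathcal D_B/\pi(B)$, where
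$$\mathcal D_B=\sum_{uv\in\mathcal E:\;u,v\notin B}\pi_uq_{uv}D_{uv}+\sum_{uz\in\mathcal E:\;u\notin B,\,z\in B}\pi_uw_{uz}F_u .$$
For $x\notin B$, take a shortest path $x=u_0,\dots,u_\ell,z$ from $x$ to the set $B$. Lemma 6, Cauchy–Schwarz and $q_{u_\ell z}\le w_{u_\ell z}$ give
$$\sum_{A\ni x}\pi(A)f(A,B)^2=\pi_xF_x\le R\,\mathcal D_B.$$
Sum over $x$, divide by $\pi(B)$, and sum over $B$. This yields $\sum\mu|A|f^2\le NR\,\mathcal D(f)$. The same argument with $A$ fixed, $\theta=1/\pi$ and $\theta^*=1$ yields $\sum\mu|B|f^2\le NR\,\mathcal D(f)$. This proves (12).

*Step 2: comparison with the algorithm.* Start the algorithm with $(A_0,B_0)=\xi_0$, and put $n_0=n(\xi_0)\ge2$. Let $\Omega$ be the set of states with $n_0/2<n(\xi)\le n_0$. Once $(A_t,B_t)$ leaves $\Omega$, it never returns. For $\xi\in\Omega$, put $p_t(\xi)=\Pr[(A_t,B_t)=\xi]$.

Consider an edge from $i\in A_t$ to $j\notin A_t\cup B_t$. If $Q_j=M-1$, the particle at $i$ jumps at rate $q_{ij}$. Otherwise it is deleted at rate $w_{ij}\ge q_{ij}$. Particles of $B_t$ behave similarly, and an edge between $A_t$ and $B_t$ deletes both particles at rate $w_{ij}$.

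So, whatever the other values are, the algorithm leaves $\xi$ at a rate of at least $-\mathcal L(\xi,\xi)$, and it performs each jump at no more than its rate under $\mathcal L$. Each deletion has rate at most $N$. Hence, for almost every $t$, we have entrywise on $\Omega$
$$\dot p_t\le p_t\mathcal L+p_tJ.\tag{13}$$
Here $J(\xi,\xi')=N$ if $\xi'$ is obtained from $\xi$ by deleting one particle of $A$, one of $B$, or one of each, and $J(\xi,\xi')=0$ otherwise. Every row and column of $J$ has at most $N^2$ nonzero entries.

*Step 3: the time to halve the number of particles.* We reweight the states to make $J$ negligible. Put
$$Z=\Pi(4N^4R)^2,\qquad\nu(\xi)=\mu(\xi)Z^{-n(\xi)},\qquad f=p_t/\nu,\qquad\Phi(t)=\sum_{\xi\in\Omega}\nu(\xi)f(\xi)^2.$$
By (13), $\frac12\dot\Phi\le\langle f,\mathcal Lf\rangle_\nu+\langle f,Jf\rangle_\nu$. Applying (12) separately for each value of $n(\xi)$ gives
$$\langle f,\mathcal Lf\rangle_\nu\le-\frac{n_0}{4NR}\Phi .$$
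If $J(\xi,\xi')\ne0$, then $\nu(\xi)/\nu(\xi')\le\Pi/Z$. So Cauchy–Schwarz gives
$$\langle f,Jf\rangle_\nu\le N^3\sqrt{\Pi/Z}\;\Phi=\frac{\Phi}{4NR}\le\frac{n_0}{8NR}\Phi .$$
Therefore $\Phi(t)\le e^{-n_0t/(4NR)}/\nu(\xi_0)$.

We also have $\nu\le1$, $|\Omega|\le(3N)^{n_0}$ and $\nu(\xi_0)\ge(\Pi Z)^{-n_0}$. Hence
$$\Pr[(A_t,B_t)\in\Omega]\le\sqrt{\nu(\Omega)\Phi(t)}\le\Big(3N\Pi Z\,e^{-t/(4NR)}\Big)^{n_0/2}.$$
The expected time to leave $\Omega$ is thus at most $4NR\,(1+\ln(3N\Pi Z))\le CNR\log(N\Pi R)$.

On leaving $\Omega$, either the phase has ended or the number of particles has been halved. A phase consists of at most $\log_2N$ such rounds. Summing over the phases and converting to ticks proves the lemma. ∎

*Proof of Theorem 1.* Parts 1 and 3 follow from Lemmas 2 and 5. The lower bound in part 2 is Lemma 3.

For the upper bound in part 2, let $b=0$. Then $\pi_i=d_i/\min_jd_j$ and $\Pi\le N$. On each edge, $\Pi/(\pi_iq_{ij})\le N/a$ and $\pi_j/q_{ij}\le Nd_j/a$. By (1), $R\le3N^2/a$. Lemma 7 gives $T_N=O(N^4\log^2N)$. ∎

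*Proof of Theorem 2 for quantized consensus.* For $1/4\le b\le a\le1$ we have $\kappa\ge c(a-b)$ and $a/b-1\le4(a-b)$. Apply Lemmas 2 and 5. ∎

*Proof of Theorem 3.* Take $f\equiv1$ for the chain of one surplus and one deficit. Then $\|f\|^2\ge\Pi$. Adjacent weights differ by a factor of at most $N$, so $\mathcal D(f)\le2N^2$. Lemma 1 gives $T(\mathcal G)\ge\Pi/(2N)$.

Since $a+b\ge1$, we have $q_{ij}\ge1/N$, and so $R\le N^2\Pi$. Also $\Pi\le N^N$. Lemma 7 gives $T(\mathcal G)\le CKN^5\Pi\log^2N\le CKN^6\Pi$.

For the last assertion, Lemma 2 supplies the lower bound. It remains to bound $\Pi$. Put $t=b/a\le1$. The ratio (2) is at most $1/t$, and it is also at most $(d_j/d_i)(1+td_i)$. Multiply these bounds along a shortest path. If $t\ge1/2$, the first gives $\Pi\le e^{2(1-t)N}$. If $t\le1/2$, the second and (1) give $\Pi\le Ne^{3tN}$. Since $\min(t,1-t)\le16\kappa$, in both cases $\Pi\le Ne^{48\kappa N}$. ∎

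*Proof of Theorem 4.* Number the nodes of $\mathcal C_N$ from 1 to $N$ so that $\sigma$ is nondecreasing. At most 7 nodes share a value of $\sigma$, so the numbers of adjacent nodes differ by less than 14. Split the nodes into consecutive groups $V_0,\dots,V_K$, each of size at least $r=\lfloor N/(K+1)\rfloor$. We may assume $r\ge56$, since the claim is otherwise trivial.

Consider all rearrangements $Q$ of the vector that equals $k$ on $V_k$. Killed at its first non-trivial exchange, the algorithm is reversible on this set for the probability measure $\mu(Q)\propto\prod_i\pi_i^{Q_i}$. This is an analogue of the blocking measures of asymmetric exclusion [15]. Call $Q$ *exposed* if the values on some edge differ by at least 2.

We claim that an exposed $Q$ has nodes $u,v$ with $Q_u>Q_v$ and $v-u\ge r/4$. Choose an edge $ij$ and an integer $k$ with $Q_i>k>Q_j$, and let $z$ be the midpoint of $V_k$.

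- Suppose $i\le z$. Then a value above $k$ lies outside $V_{k+1}\cup\dots\cup V_K$. So some node $v$ of this union has $Q_v\le k$. Take $u=i$.
- Suppose $i>z$, so that $j>z-14$. Then a value below $k$ lies outside $V_0\cup\dots\cup V_{k-1}$. So some node $u$ of this union has $Q_u\ge k$. Take $v=j$.

In both cases $v-u\ge r/2-14\ge r/4$, which proves the claim.

Fix $u,v$ with $v-u\ge r/4$. Interchanging $Q_u$ and $Q_v$ is an injection that multiplies $\mu(Q)$ by $(\pi_v/\pi_u)^{Q_u-Q_v}$. Together with (5), this gives
$$\mu(Q_u>Q_v)\le\pi_u/\pi_v\le Ce^{-c\gamma r}.$$
Hence $\mu(\text{exposed})\le CN^2e^{-c\kappa N/K}$. The killing rate is at most $N$, and it vanishes unless $Q$ is exposed. Lemma 1 with $f\equiv1$ completes the proof. ∎

## IV. Examples

### A. Star, Line and Lollipop Graphs

The exponential slowdown cannot be seen on the three deterministic topologies tested in [1]. The use of two-valued weights below follows [10].

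**Corollary 2.** *Let $a+b\ge1$ and fix $K$. Then $T(\mathcal G)$ is polynomial in $N$ on lollipop graphs, and on graphs whose non-leaf nodes have at most two distinct degrees.*

*Proof.* In the second case, (2) is solved on the non-leaf nodes by a function of the degree, and this solution extends to the leaves. On a lollipop, the clique has two distinct degrees, and the solution on the clique extends along the tail. It can change there only on the first and last edges. In both cases $\Pi\le N^3$, and Theorem 3 applies. ∎

This covers stars, lines, regular graphs and all graphs of maximum degree three. So, for $a+b\ge1$, the degree four in Theorem 1 is the smallest possible.

### B. Random Trees

Superpolynomial time does not require a periodic pattern of degrees.

**Corollary 3.** *Fix positive $a\ne b$, and let $\omega_N\to\infty$. A uniformly random labeled tree $\mathcal G$ on $N$ nodes satisfies $T(\mathcal G)\ge\exp(N^{1/4}/\omega_N)$ with probability tending to 1.*

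*Proof.* We may assume $\omega_N\le N^{1/8}$. By the lower bound of Theorem 3, whose proof did not use $a+b\ge1$, it suffices to show that $|\ln(\pi_2/\pi_1)|\ge 2N^{1/4}/\omega_N$ with probability tending to 1.

Let $\ell$ be the number of nodes on the path from node 1 to node 2. The ratio $\ell/\sqrt N$ converges in law to a Rayleigh variable [16]. So we may condition on the path and assume that this ratio lies in a fixed compact subinterval of $(0,\infty)$.

The rest of the tree is a uniform forest rooted at the nodes of the path. Its Prüfer code [17, Section 5.3] consists of $N-\ell-1$ independent uniform nodes and one independent uniform root. Each node appears once for each of its children. Hence the numbers of children of the roots are exchangeable, and any eight of them converge to independent Poisson variables of mean 1.

Cut the interior of the path into disjoint blocks of four consecutive nodes, ignoring any remainder. Mark a block if its degrees are $(2,3,4,2)$ or $(2,4,3,2)$. A block is marked with probability tending to $e^{-4}$, and two blocks are asymptotically independent. By Chebyshev's inequality, the number $k$ of marked blocks is at least $c\ell$ with probability tending to 1.

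Interchanging the off-path children of the two middle nodes of a marked block reverses its pattern and changes no other degree. These operations are commuting involutions on trees. Conditionally on the orbit of the tree under them, (4) shows that
$$\ln(\pi_2/\pi_1)=\text{constant}+(\epsilon_1+\dots+\epsilon_k)\ln\rho,$$
where the $\epsilon_j$ are independent fair signs. Each value of their sum has probability at most $k^{-1/2}$. So the conditional probability that $|\ln(\pi_2/\pi_1)|<2N^{1/4}/\omega_N$ is at most
$$k^{-1/2}\Big(1+\frac{2N^{1/4}}{\omega_N\ln\rho}\Big).$$
This tends to 0 when $k\ge c\ell$. ∎

## V. Conclusions

For fixed range and fixed swap probabilities, the $O(N^3\log N)$ bound of [1] holds on all graphs if and only if active and passive swaps are equally likely. Removing one kind of swap costs a factor $N^{1+o(1)}$, while keeping both with unequal probabilities costs an exponential factor. An implementation that needs the guarantee of [1] on unknown topologies should therefore always swap, or round with a coin whose bias is $O(1/N)$.

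We have not optimized the exponential rate, which is small on $\mathcal C_N$. We also leave open the logarithmic gaps in Theorem 1, the sharp dependence on $b$ as $b\to0$ on graphs with cycles, and the exponential lower bound for binary voting without abstentions.

## References

[1] S. Shang, P. W. Cuff, P. Hui and S. R. Kulkarni, "An upper bound on the convergence time for quantized consensus," arXiv:1208.0788, 2012. See also arXiv:1409.6828.

[2] A. Kashyap, T. Başar and R. Srikant, "Quantized consensus," *Automatica*, vol. 43, pp. 1192–1203, 2007.

[3] F. Bénézit, P. Thiran and M. Vetterli, "Interval consensus: from quantized gossip to voting," *Proc. IEEE ICASSP*, pp. 3661–3664, 2009.

[4] M. Zhu and S. Martínez, "On the convergence time of asynchronous distributed quantized averaging algorithms," *IEEE Trans. Automatic Control*, vol. 56, pp. 386–390, 2011.

[5] T. Başar, S. R. Etesami and A. Olshevsky, "Convergence time of quantized Metropolis consensus over time-varying networks," arXiv:1504.01438, 2015.

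[6] M. Draief and M. Vojnović, "Convergence speed of binary interval consensus," *SIAM J. Control Optim.*, vol. 50, pp. 1087–1109, 2012.

[7] J. Rybicki, J. Solnerzik, O. Stietel and R. Vacus, "Space-efficient population protocols for exact majority on general graphs," arXiv:2508.11384, 2025.

[8] P. Berenbrink, R. Elsässer, T. Friedetzky, H. Hosseinpour, D. Kaaser, P. Kling and T. Sauerwald, "(Almost) perfect discrete iterative load balancing," arXiv:2510.15473, 2025.

[9] P. Berenbrink, T. Friedetzky, D. Kaaser and P. Kling, "Simple load balancing," arXiv:1808.05389, 2018.

[10] D. A. Brewster, Y. Huang, M. Mitzenmacher and M. A. Nowak, "The mixed Birth-death/death-Birth Moran process," arXiv:2511.18252, 2025.

[11] C. Cooper, M. Dyer, A. Frieze and N. Rivera, "Discordant voting processes on finite graphs," arXiv:1604.06884, 2016.

[12] G. P. Harmer and D. Abbott, "Losing strategies can win by Parrondo's paradox," *Nature*, vol. 402, p. 864, 1999.

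[13] J. Moser, "On Harnack's theorem for elliptic differential equations," *Comm. Pure Appl. Math.*, vol. 14, pp. 577–591, 1961.

[14] J. Quastel, "Bulk diffusion in a system with site disorder," *Ann. Probab.*, vol. 34, pp. 1990–2036, 2006.

[15] T. M. Liggett, "Coupling the simple exclusion process," *Ann. Probab.*, vol. 4, pp. 339–356, 1976.

[16] A. Meir and J. W. Moon, "The distance between points in random trees," *J. Combin. Theory*, vol. 8, pp. 99–103, 1970.

[17] R. P. Stanley, *Enumerative Combinatorics*, vol. 2, Cambridge University Press, 1999.
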